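# Stability of the Gossip-based Gauss-Newton Algorithm with a Fixed Number of Exchanges: A Cubic Spectral Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gossip-based Gauss-Newton (GGN) algorithm has been analyzed with a growing number of gossip exchanges per update, but it is simulated with a fixed number. In this paper, we determine how many exchanges keep it stable. The answer depends on pointwise products of the eigenvectors of the weight matrix. Call $(a,b,c)$ a triad if $u_c$ is non-constant and $u_au_c$ has a component along $u_b$. If $\lambda_a\lambda_c^2<\lambda_b$ for every triad, a number of exchanges depending only on the network suffices for all problems. If some triad satisfies the reverse inequality, the required number is $\log\kappa/(2\log(1/\lambda_c))+O(1)$, where $\kappa$ measures the lack of local observability and $\lambda_c$ is the largest eigenvalue occurring in that role. Only cases of exact equality are left open. Complete graphs and suitably weighted hypercubes are of the first kind. On a ring of six or more agents, every sufficiently large fixed number of exchanges admits a perfectly conditioned linear problem in four unknowns on which GGN diverges for every step-size.

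## I. Introduction

Li and Scaglione [1] proposed the GGN algorithm for non-linear least squares (NLLS) problems whose data are spread over a network. The agents gossip their gradients and Gauss-Newton matrices, and each agent then takes a Gauss-Newton step from its own iterate. The iterates themselves are never exchanged, and no agent needs to be able to identify the unknown on its own. The guarantee in [1], which is also used in [2], requires the gossip errors of all updates to be summable, so the number of exchanges must tend to infinity. The coordinated simulations in [1] use three exchanges per update on a complete graph. The authors observe that the local costs and gradients still decay, although their assumption fails.

Other distributed second order methods also combine the estimates of different agents. Examples are Newton-Raphson consensus [3], diffusion Gauss-Newton [4], and the recent regularized Newton methods [5], [6]. The analyses in [1], [5], [6] give sufficient numbers of exchanges in terms of the mixing rate of the network. For stochastic gradient methods, [7] shows that the whole spectrum can matter more than the spectral gap. In the scalar linear case, GGN is a form of iterated bias correction of a kernel smoother, for which a positive definite kernel ensures convergence [8]. To our knowledge, no lower bound on the number of exchanges is known for GGN.

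This leads to the question studied here: *on which networks is a fixed number of exchanges safe for every problem, and how many are needed on the others?* We show that the answer is decided by a cubic inequality between eigenvalues, imposed on those triples of eigenvectors that interact under pointwise multiplication. Our upper and lower bounds agree up to an additive constant whenever none of these inequalities is an equality. On the safe networks we also prove global descent for non-convex problems, without any growth in the number of exchanges.

Several ingredients of the proofs are adapted from elsewhere. Separating eigenvalues by graded scalings goes back to Fisher and Fuller [9]. Playing diagonal weights against direct sums of examples is familiar from diagonal stability [10] and the structured singular value [11]. The factor $\sqrt\kappa$ enters as in the Kantorovich inequality [12]. The spectral resolution of products of eigenfunctions has been studied for its own sake, for instance in [13].

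**Synopsis:** Section II states the problem and Section III introduces triads. Section IV contains the convergence and divergence results, which Section V applies to standard topologies. Proofs are in the appendices.

**Notation:** There are $n\ge2$ agents and $N$ unknowns. Vectors in $\mathbb R^n$ are viewed as functions of the agent. They are multiplied pointwise, and $\langle u,v\rangle=\frac1n\sum_iu(i)v(i)$. The indicator of a set $\Omega$ of agents is $1_\Omega$. An $n\times n$ matrix $P$ acts on a stacked vector $x=(x_1,\dots,x_n)$ as $P\otimes I_N$, and $\Pi=\frac1n\mathbf 1\mathbf 1^T$. For a family of matrices $A_i$, we write $A$ for the block diagonal matrix, $\bar A=\frac1n\sum_iA_i$, and $P[A]_i=\sum_jP_{ij}A_j$. Norms are Euclidean and spectral.

## II. Problem Statement

### A. The GGN Recursion

Agent $i$ holds a $C^2$ residual $g_i:\mathbb R^N\to\mathbb R^{M_i}$ with Jacobian $G_i$. Let
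$$f_i=\tfrac12\|g_i\|^2,\qquad h_i=G_i^Tg_i=\nabla f_i,\qquad H_i=G_i^TG_i,\qquad F_i=\nabla^2f_i,$$
each evaluated at the agent's own iterate $x_i$. We use the coordinated static exchange protocol of [1].

**Assumption 1.** The weight matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$.

This holds for the Laplacian weights $W=I-w\mathbf L$ of a connected graph, where $w=\beta/\Delta$, $\Delta$ is the maximum degree and $0<\beta<1/2$. The simulations in [1] use $\beta=0.3$.

With $\ell$ exchanges per update, put $P=W^\ell$. The GGN recursion is
$$x^{k+1}=x^k-\alpha d^k,\qquad d=D^{-1}Ph,\qquad D=P[H].\tag{1}$$
We omit the projection used in [1], which is inactive in the interior of the constraint set.

### B. Fixed Points and the Exchange Requirement

**Lemma 1.** *A point $x$ at which $D$ is invertible is a fixed point of (1) if and only if $h_i(x_i)=0$ for all $i$. The Jacobian of (1) there is $I-\alpha M$, where*
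$$M=D^{-1}PF.\tag{2}$$

*Proof.* The matrix $P$ is invertible, and the derivative of $D^{-1}$ is multiplied by $h=0$. ∎

With fixed $\ell$, the agents can therefore reach agreement only if their costs share a stationary point, as they do for noiseless measurements. What remains to be decided is whether the iterates settle at the local fits, or whether arbitrarily small noise is amplified without bound.

Call $x$ *regular* if $h=0$, $\bar H\succ0$ and every $F_i\succ0$ at $x$. Let $\gamma$ be the least number such that $\bar F\preceq\gamma\bar H$. The *index* of $x$ is the least $\kappa$ such that
$$F_i\succeq(\gamma/\kappa)\bar H\quad\text{for all }i.$$
Both numbers are invariant under linear changes of the unknown. For a linear problem $\gamma=1$, and the index is at most $\kappa$ when every agent holds a fraction $1/\kappa$ of the average information in every direction. Thus $\kappa\to\infty$ describes the loss of local observability.

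The *exchange requirement* $\ell^\star(\kappa)$ is the least integer with the following property. For every $\ell\ge\ell^\star(\kappa)$, every regular point of index at most $\kappa$, of any problem in any dimension, is a locally exponentially stable fixed point of (1) for all $0<\alpha\le1/\gamma$.

## III. Triads of the Weight Matrix

Let $u_1=\mathbf 1,u_2,\dots,u_n$ be eigenvectors of $W$ for $\lambda_1,\dots,\lambda_n$, orthonormal for $\langle\cdot,\cdot\rangle$. A *triad* is a triple $(a,b,c)$ with $c\ge2$ and
$$T_{abc}=\langle u_au_c,u_b\rangle\ne0 .$$
Its *gain* is
$$r_{abc}=\lambda_a\lambda_c^2/\lambda_b .$$
A triad with $a=1$ has $b=c$, and so has gain $\lambda_c<1$. With the convention $\max\emptyset=0$, define
$$\lambda_-=\max\{\lambda_c: r_{abc}>1\},\qquad\lambda_+=\max\{\lambda_c:r_{abc}\ge1\},$$
where the maxima run over triads. Let $\rho<1$ be the largest of $\lambda_2$ and the gains of the triads with $\lambda_c>\lambda_+$, and put
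$$\ell_0=\frac{2\log(5n^2)}{\log(1/\rho)} .$$
These numbers do not depend on the eigenbasis, since they only record on which triples of eigenspaces a trilinear form vanishes.

We call $W$ *non-resonant* if $\lambda_-=\lambda_+$. On any given graph, the Laplacian weights are non-resonant for all but finitely many $w$, because $r_{abc}=1$ is a non-trivial polynomial equation in $w$.

**Lemma 2.** *Let $H_i\succeq0$, $\bar H=I$ and $\ell\ge\ell_0$. Then $\|D-I\|\le n\lambda_2^\ell$ and $n^2\lambda_2^\ell\le1/100$. Moreover, $D=I+E'+E''$ with symmetric $E',E''$ satisfying*
$$\|P^{-1/2}E'P^{1/2}\|\le\tfrac15,\qquad\|E''\|\le n^2\lambda_+^\ell .$$

*Proof.* See Appendix A.

The cubic expression has a simple origin. Gossip leaves an error of shape $u_c$ and size $\lambda_c^\ell$ in the Gauss-Newton matrices, and this error couples the modes $u_a$ and $u_b$ of the step. In the form $h^Td=d^TP^{-1}Dd$, the coupling has size $\lambda_c^\ell\lambda_b^{-\ell}$. It competes with the geometric mean $(\lambda_a\lambda_b)^{-\ell/2}$ of the two diagonal terms, and the ratio is $r_{abc}^{\ell/2}$. When the gain exceeds one, further exchanges reduce the error but increase its relative effect.

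## IV. Convergence Analysis

Assumption 1 holds throughout.

### A. A Sufficient Number of Exchanges

**Theorem 1.** *Suppose that*
$$\ell\ge\ell_0\qquad\text{and}\qquad25\,n^5\kappa\,\lambda_+^{2\ell}\le1 .$$
*Then every regular point of index at most $\kappa$ is locally exponentially stable for all $0<\alpha\le1/\gamma$.*

*Proof.* See Appendix B.

When $\lambda_+=0$ the second condition is void, and the number of exchanges does not depend on the problem.

### B. A Necessary Number of Exchanges

**Theorem 2.** *Let $(a,b,c)$ be a triad with gain greater than one. There are constants $C$ and $\ell_1$ such that, for every $\ell\ge\ell_1$, there is an NLLS problem with $N\le2n+4$ and the following properties.*

1. *The matrices $H_i$ are constant, with $\bar H=I$. The local costs are $f_i(x)=\frac12(x-\theta_i)^TF_i(x-\theta_i)+\mathrm{const}$, where the data $\theta_i$ may be chosen freely, and $C^{-1}I\preceq\bar F\preceq I$.*
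2. *The point $\theta=(\theta_1,\dots,\theta_n)$ is regular, with index at most $C\lambda_c^{-2\ell}$.*
3. *The matrix $M$ has a negative eigenvalue. For every initializer and all $\theta$ outside a hyperplane, (1) diverges geometrically for every $\alpha>0$.*

*Proof.* See Appendix C.

By the first property, the centralized algorithm with $\alpha=1$ solves these problems from any starting point, at a rate independent of $\ell$. The two theorems together give the main result.

**Corollary 1 (Cubic law).** *There is a constant $C$, depending only on $W$, such that for all $\kappa\ge1$*
$$\frac{\log\kappa}{2\log(1/\lambda_-)}-C\ \le\ \ell^\star(\kappa)\ \le\ \frac{\log\kappa}{2\log(1/\lambda_+)}+C,$$
*where a fraction is read as zero if its eigenvalue is zero. In particular, for non-resonant $W$, the requirement is bounded if and only if $\lambda_a\lambda_c^2<\lambda_b$ for every triad. Otherwise it is determined up to an additive constant.*

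*Proof.* The upper bound is Theorem 1. For the lower bound, let $\lambda_->0$ and take a triad with gain greater than one and $\lambda_c=\lambda_-$. For large $\kappa$, apply Theorem 2 with the largest $\ell$ such that $C\lambda_c^{-2\ell}\le\kappa$. This gives $\ell^\star(\kappa)>\ell$. Bounded values of $\kappa$ are absorbed in the constant. ∎

### C. Linear Problems

The instability does not require non-linear measurements. Call a subspace $V\subset\mathbb R^n$ containing $\mathbf 1$ *indecomposable* if the only functions $s$ with $sV\subset V$ are the constants. Such functions $s$ form an algebra contained in $V$. Hence $V$ is indecomposable whenever it contains no non-constant function with values in $\{0,1\}$.

**Theorem 3.** *Let $(a,b,c)$ be a triad with gain greater than one, $\lambda_c=\lambda_2$ and $a\ne c$. Suppose that $V=\mathrm{span}\{u_m:\lambda_m\ge\lambda_a\}$ is indecomposable, and let $N=\dim V+1$. Then there is a constant $C$ such that, for every sufficiently large $\ell$, there are matrices $H_i\succ0$ with $\bar H=I_N$ for which the linear problem*
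$$g_i(x)=H_i^{1/2}(x-\theta_i)$$
*has index at most $C\lambda_2^{-2\ell}$ and $M$ has a negative eigenvalue. For all $\theta$ outside a hyperplane, (1) diverges geometrically for every $\alpha>0$ and every common initializer, including the centralized least squares solution.*

*Proof.* See Appendix D.

The global Jacobian here has condition number one, and one centralized step solves the problem exactly. On these networks, Corollary 1 therefore remains valid when only linear problems are allowed.

The divergence in Theorems 2 and 3 is slow when $\ell$ is large. The negative eigenvalue that we construct has order $t^\ell$, where $t$ can be taken arbitrarily close to $\lambda_a\lambda_c^2$. A short simulation may well miss it.

### D. Global Descent

When all gains are below one, the analysis is not restricted to neighborhoods of fixed points. Let $\mathrm{Val}_k=\sum_if_i(x_i^k)$, which is half the cost plotted in [1].

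**Theorem 4.** *Let $\lambda_+=0$ and $\ell\ge\ell_0$, and let the initializer be arbitrary.*

1. *Suppose that each $\nabla f_i$ is $L_f$-Lipschitz, each $H_i$ is bounded, and $\bar H\succeq mI$ at every stacked point $x$, where $m>0$. If $0<\alpha\le m/L_f$, then $\mathrm{Val}_k$ is non-increasing and $h_i(x_i^k)\to0$ for all $i$.*
2. *Suppose that the problem is linear and $\bar H\succ0$. If $0<\alpha\le1$, then $x^k$ converges geometrically to a point at which each $x_i$ minimizes $f_i$.*

*Proof.* See Appendix E.

The first part needs no convexity, and in both parts every $H_i$ may be singular.

## V. Application: Standard Network Topologies

**Corollary 2.** *Let the named graphs carry Laplacian weights.*

1. *If $\lambda_n>\lambda_2^3$, then $\lambda_+=0$. This includes all complete graphs.*
2. *If $\lambda_n<\lambda_2^3$ and $\langle u_2^2,u_n\rangle\ne0$, then $\lambda_\pm=\lambda_2$.*
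3. *On every hypercube with $\beta\le1/4$, we have $\lambda_+=0$.*
4. *On paths with $n\ge3$ and rings with $n\ge6$, we have $\lambda_\pm=\lambda_2$ for every $0<\beta<1/2$. The same holds on grids and tori whose longest side has at least three and six agents, respectively.*
5. *On paths with $n\ge5$ and rings with $n\ge6$, Theorem 3 applies with $N=4$.*

*Proof.* See Appendix F.

The side condition in the second part holds for almost every choice of orthonormal eigenvectors. For a generic network, the threshold is therefore $\lambda_n=\lambda_2^3$. The three-site complete graph simulated in [1] lies on the safe side, and deleting one of its links moves it to the other side. The spectral gap does not order the two classes: large hypercubes mix more slowly than the three-agent path, yet their requirement is bounded.

The gap need not determine the leading constant either. Let $W=W'\otimes W''$, where $W'$ is a two-agent weight matrix with second eigenvalue $\lambda'$, and $W''$ belongs to a path of at least three agents with second eigenvalue $\lambda''<\lambda'$. Multiplication by the slowest eigenvector changes eigenvalues by a factor $\lambda'$ or $1/\lambda'$. Its triads thus have gain $\lambda'^3$ or $\lambda'$, and $\lambda_\pm=\lambda''<\lambda_2$.

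## VI. Conclusions

With a fixed number of exchanges, the stability of GGN is governed by the inequalities $\lambda_a\lambda_c^2<\lambda_b$ over the triads of the weight matrix. If all of them hold, one number of exchanges serves every problem. If one is reversed, the requirement grows logarithmically as local observability is lost, and we have found its leading constant for every non-resonant network. For resonant weights the bounds of Corollary 1 hold but do not meet. We have not characterized the networks that are safe for linear problems alone, and we have not treated randomized protocols.

## Appendix A: Proof of Lemma 2

Since $|P_{ij}-1/n|\le\lambda_2^\ell$ and $\sum_jH_j=nI$, the matrix $D_i-I=\sum_j(P_{ij}-1/n)H_j$ lies between $-n\lambda_2^\ell I$ and $n\lambda_2^\ell I$. Also $\lambda_2^\ell\le\rho^\ell\le(5n^2)^{-2}$, which gives $n^2\lambda_2^\ell\le1/100$.

Put $U_c=\mathrm{diag}(u_c)$ and $\hat H_c=\frac1n\sum_ju_c(j)H_j$. We have $|u_c(j)|\le\sqrt n$, so $\|U_c\|\le\sqrt n$ and $\|\hat H_c\|\le\sqrt n$. The expansion $P_{ij}=\frac1n\sum_c\lambda_c^\ell u_c(i)u_c(j)$ gives
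$$D=I+\sum_{c\ge2}\lambda_c^\ell\,U_c\otimes\hat H_c .$$
Let $E'$ collect the terms with $\lambda_c>\lambda_+$, and $E''$ the others. Then $\|E''\|\le n^2\lambda_+^\ell$.

In the eigenbasis, the $(b,a)$ entry of $\lambda_c^\ell P^{-1/2}U_cP^{1/2}$ is $r_{abc}^{\ell/2}T_{abc}$. Moreover $\sum_{a,b}T_{abc}^2=\mathrm{tr}\,U_c^2=n$. For $\lambda_c>\lambda_+$, this matrix therefore has norm at most $\sqrt n\rho^{\ell/2}$. Summing over $c$ yields
$$\|P^{-1/2}E'P^{1/2}\|\le n^2\rho^{\ell/2}\le1/5 .\qquad∎$$

## Appendix B: Proof of Theorem 1

A linear change of the unknown changes $M$ by a similarity, so we may take $\bar H=I$. Replacing $F$ by $F/\gamma$ and $\alpha$ by $\alpha\gamma$, we may also assume
$$\bar F\preceq I,\qquad\kappa^{-1}I\preceq F\preceq nI,\qquad0<\alpha\le1 .$$
By Lemma 2, $D$ is invertible, and hence so is $M$. Let $Mx=\mu x$ with $x\ne0$ complex.

*1) Modulus of $\mu$.* The matrix $M$ is similar to $F^{1/2}D^{-1}PF^{1/2}$. We have $\|F^{1/2}\Pi F^{1/2}\|=\|\bar F\|\le1$, and
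$$\|D^{-1}P-\Pi\|\le\|D^{-1}-I\|+\|P-\Pi\|\le3n\lambda_2^\ell .$$
Hence $|\mu|\le1+3n^2\lambda_2^\ell\le1.03$.

*2) Argument of $\mu$.* Put $z=P^{-1}Dx$, so that $Fx=\mu z$. Let $\varphi=x^*Fx>0$ and $\omega=z^*x$. Then $\varphi=\mu\bar\omega$, so $\mu$ and $\omega$ have the same argument. From $\|x\|^2\le\kappa\varphi$ and $|\mu|^2\|z\|^2\le n\varphi$ we get
$$\|x\|\,\|z\|\le\sqrt{n\kappa}\,|\omega| .\tag{3}$$

Let $Z=I+E'$. The norm of the symmetric matrix $E'$ equals its spectral radius, which is at most $1/5$ by Lemma 2. Consequently,
$$\|Z^{-1}\|\le\tfrac54,\qquad\|P^{-1/2}Z^{-1}P^{1/2}-I\|\le\tfrac14 .$$
The identity $Pz=Zx+E''x$ gives
$$\omega=z^*Z^{-1}Pz-z^*Z^{-1}E''x .$$
Put $\omega_0=z^*Pz>0$. The first term differs from $\omega_0$ by at most $\omega_0/4$. By (3) and the hypothesis, the second has modulus at most $\frac54n^2\lambda_+^\ell\sqrt{n\kappa}\,|\omega|\le|\omega|/4$. Therefore
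$$|\omega-\omega_0|^2\le\frac{(\omega_0+|\omega|)^2}{16}\le\frac{\omega_0^2+|\omega|^2}{8}.$$
Expanding the left side shows that $\cos\arg\omega\ge7/8$.

*3) Conclusion.* We obtain
$$|1-\alpha\mu|^2\le1-\alpha|\mu|\left(\tfrac74-\alpha|\mu|\right)<1 .$$
The recursion is $C^1$ near the fixed point, and its Jacobian has spectral radius below one. ∎

## Appendix C: Proof of Theorem 2

Limits are taken as $\ell\to\infty$, and constants do not depend on $\ell$. We first construct the eigenvector, and then choose local Hessians to fit it.

*1) A lifting construction.* Choose $t\in(\lambda_b,\lambda_a\lambda_c^2)$ such that neither $t$ nor $t/\lambda_c^2$ is an eigenvalue of $W$. Put $\varepsilon=\lambda_c^\ell$, $\mu=-t^\ell$, and
$$V_1=\mathrm{span}\{u_m:\lambda_m\lambda_c^2>t\},\qquad V_2=\mathrm{span}\{u_m:\lambda_m>t\}.$$
Then $\mathbf 1,u_a\in V_1\subset V_2$, while $u_c\in V_2$ and $u_b\perp V_2$.

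A *seed* is a quadruple $(y,v,p,q)$ of vector-valued functions of the agent whose components lie in $V_1,V_2,V_1^\perp,V_2^\perp$, respectively. The functions $y,p$ have the same number of components, and so do $v,q$. With $\Lambda_1=\varepsilon^2P/\mu$ and $\Lambda_2=P/\mu$, define
$$\tilde y=y+\Lambda_1p,\quad\tilde p=p+\Lambda_1^{-1}y,\quad\tilde v=v+\Lambda_2q,\quad\tilde q=q+\Lambda_2^{-1}v .$$
For $i=1,2$, we have $\Lambda_i\to0$ on $V_i^\perp$ and $\Lambda_i^{-1}\to0$ on $V_i$. Hence $(\tilde y,\tilde v,\tilde p,\tilde q)\to(y,v,p,q)$, uniformly over bounded sets of seeds.

Since $\Lambda_1\tilde p=\tilde y$ and $\Lambda_2\tilde q=\tilde v$, the stacked vectors
$$Y_j=(\tilde y_j,\varepsilon\tilde v_j),\qquad\eta_j=(\varepsilon^2\tilde p_j,\varepsilon\tilde q_j)\tag{4}$$
satisfy $P\eta=\mu Y$. Therefore
$$Dx=Y\ \text{ and }\ F_jx_j=\eta_j\text{ for all }j\quad\Longrightarrow\quad Mx=\mu x.\tag{5}$$

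*2) Choice of the seed.* Let $\psi=u_c/(2\sqrt n)$, so that $|\psi|\le1/2$. Let $\mathcal R\subset\mathbb R^n$ be the span of the functions $yp+(v-\psi y)q$ over all scalar seeds. Its orthogonal complement is
$$\mathcal S=\{s:\ sV_1\subset V_1,\ sV_2\subset V_2,\ s\psi V_1\subset V_2\},$$
which is closed under pointwise products. Let $\Omega$ be the set of agents at which all members of $\mathcal S$ vanish. Then $1_\Omega\in\mathcal S^\perp=\mathcal R$.

The sum of the squares of a basis of $\mathcal S$ is positive exactly on $\Omega^c$. A suitable polynomial in this sum, without constant term, equals $1_{\Omega^c}$. So $1_{\Omega^c}\in\mathcal S$, and multiplication by $1_\Omega$ preserves $V_1$, $V_2$ and their orthogonal complements.

The set $\Omega$ is non-empty and $u_a$ is not constant on it. Otherwise $1_\Omega\psi u_a$ would be a multiple of $1_\Omega\psi\in V_2$. Since $1_{\Omega^c}\psi u_a\in V_2$, this would give $\psi u_a\in V_2$, contradicting $T_{abc}\ne0$.

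Write $1_\Omega$ as a sum of at most $n$ of the functions that span $\mathcal R$. Multiply their seeds by $1_\Omega$ and stack them. Append the two seeds $(1_\Omega,0,0,0)$ and $(1_\Omega u_a,0,0,0)$. The result is a seed with $K\le n+2$ components in each entry, supported on $\Omega$, such that
$$y_j^Tp_j+(v_j-\psi(j)y_j)^Tq_j=1\qquad(j\in\Omega).\tag{6}$$
The vectors $y_j$, $j\in\Omega$, are non-zero and not all parallel.

*3) The Gauss-Newton matrices.* Take $N=2K$ and
$$H_j=\begin{pmatrix}I_K&\psi(j)I_K\\\psi(j)I_K&I_K\end{pmatrix}\succeq\tfrac12I .$$
Then $\bar H=I$, and $D_j$ has the same form with $\varepsilon\psi$ in place of $\psi$. For any seed, the solution of $Dx=Y$ is $x_j=(\phi_j,\varepsilon\chi_j)$, where
$$\phi=\frac{\tilde y-\varepsilon^2\psi\tilde v}{1-\varepsilon^2\psi^2}\to y,\qquad\chi=\frac{\tilde v-\psi\tilde y}{1-\varepsilon^2\psi^2}\to v-\psi y .$$

Consider the linear map $\mathcal L_\ell$ sending a seed to the restriction of $(\phi-\tilde p,\chi-\tilde q)$ to $\Omega^c$. It converges to the map $\mathcal L$ given by the restriction of $(y-p,\ v-\psi y-q)$. This limit is onto, because $V_i+V_i^\perp=\mathbb R^n$ for $i=1,2$. Our seed lies in $\ker\mathcal L$, so an $o(1)$ correction moves it into $\ker\mathcal L_\ell$. From now on, $Y$, $\eta$ and $x$ come from the corrected seed.

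*4) The local Hessians.* For $j\notin\Omega$, put $F_j=\mathrm{diag}(\varepsilon^2I_K,I_K)$. The correction ensures that $F_jx_j=\eta_j$.

For $j\in\Omega$, we have $x_j\to(y_j,0)\ne0$ and $\|\eta_j\|=O(\varepsilon)$. By (6), $x_j^T\eta_j=\varepsilon^2(1+o(1))$. Put
$$F_j=\frac{\eta_j\eta_j^T}{x_j^T\eta_j}+I-\frac{x_jx_j^T}{\|x_j\|^2}.$$
Again $F_jx_j=\eta_j$, and $\|F_j\|=O(1)$.

To bound this matrix from below, write $\xi=sx_j+\xi'$ with $\xi'\perp x_j$, and let $Q=\xi^TF_j\xi$. Then $\|\xi'\|\le\sqrt Q$ and $|\eta_j^T\xi|=O(\varepsilon\sqrt Q)$. Hence
$$|s|\,x_j^T\eta_j\le|\eta_j^T\xi|+\|\eta_j\|\,\|\xi'\|=O(\varepsilon\sqrt Q).$$
It follows that $\|\xi\|=O(\sqrt Q/\varepsilon)$, so $F_j\succeq\delta\varepsilon^2I$ for a constant $\delta>0$.

Two of the vectors $x_j$, $j\in\Omega$, have non-parallel limits. The corresponding projections in $F_j$ bound $\bar F$ below by a positive constant times $I$. By (5), $\mu$ is an eigenvalue of $M$.

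Finally, multiply all the $F_j$ by one small positive constant, so that $F_j\preceq\frac12I\preceq H_j$. The eigenvalue stays negative, and the index is $O(\varepsilon^{-2})$.

*5) Realization and divergence.* Write $H_j-F_j=\sum_{m=1}^N\xi_{jm}\xi_{jm}^T$, and let $g_j(x)$ consist of
$$F_j^{1/2}(x-\theta_j)\qquad\text{and}\qquad\cos(\xi_{jm}^Tx),\ \ \sin(\xi_{jm}^Tx),\quad m=1,\dots,N.$$
Then $G_j^TG_j=H_j$ and $\|g_j\|^2=(x-\theta_j)^TF_j(x-\theta_j)+N$ for all $x$. The recursion (1) is therefore exactly
$$x^{k+1}-\theta=(I-\alpha M)(x^k-\theta).$$
Let $\zeta$ be a real left eigenvector of $M$ for its negative eigenvalue $\mu'$. Then
$$\zeta^T(x^k-\theta)=(1+\alpha|\mu'|)^k\,\zeta^T(x^0-\theta),\tag{7}$$
which diverges unless $\zeta^T\theta=\zeta^Tx^0$. ∎

## Appendix D: Proof of Theorem 3

Use the lifting construction of Appendix C, with $t$ so close to $\lambda_a\lambda_2^2$ that $V_1=V$. Now $\varepsilon=\lambda_2^\ell$. Let $K=\dim V$, which is at least three because $\mathbf 1,u_a,u_c\in V$. After changing the sign of $u_b$ if necessary, $T=T_{abc}>0$. The new difficulty is that $F=H$, so the matrices fitted to the eigenvector also determine $D$.

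*1) A singular reference problem.* Put $\phi_j=(u_1(j),\dots,u_K(j))^T$, and let $e_m$ denote the coordinate vectors of $\mathbb R^K$. Define
$$A_j=\frac{\|\phi_j\|^2I-\phi_j\phi_j^T}{K-1},\qquad B_j=\sigma u_c(j)\big(e_a-u_a(j)e_1\big),\qquad H_j^\circ=\begin{pmatrix}A_j&B_j\\B_j^T&1\end{pmatrix}.$$
Orthonormality and $a\ne c$ give $\bar H^\circ=I$. The non-zero vector $x_j^\circ=(\phi_j,0)$ satisfies $H_j^\circ x_j^\circ=0$. Fix $\sigma>0$ so small that, for some $\delta>0$, every $H_j^\circ$ is at least $2\delta I$ on $(x_j^\circ)^\perp$.

*2) Choice of the seed.* Let $\Pi_2$ be the orthogonal projection onto the eigenspace of $\lambda_2$, and put
$$\chi(j)=-\Pi_2[B]_j^T\phi_j,\qquad\text{that is,}\qquad\chi=-\sigma\big(u_au_c-\Pi_2(u_au_c)\big).$$
Since $\lambda_b<\lambda_2$, we have $\langle\chi,u_b\rangle=-\sigma T$. Thus $\sigma T+\chi u_b$ has mean zero.

The functions $j\mapsto\phi_j^Tp_j$, where $p$ has its components in $V^\perp$, form a subspace with orthogonal complement $\{s:sV\subset V\}$. By indecomposability, this subspace consists of all functions with mean zero. We can therefore choose such a $p^\circ$ with
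$$\phi_j^Tp_j^\circ-\chi(j)u_b(j)=\sigma T\qquad\text{for all }j.\tag{8}$$
Let $\tau=\delta\sigma T/(4n)$, and form $Y$ and $\eta$ by (4) from the seed $(\phi,0,\tau p^\circ,-\tau u_b)$. Then $Y\to x^\circ$ and $\eta\to0$.

*3) A fixed point argument.* Let $\mathcal K$ be the compact convex set of symmetric families with $\bar H=I$ and $\|H-H^\circ\|\le1$. Uniformly on $\mathcal K$,
$$D=P[H]=I+\varepsilon\big(\Pi_2[H]+o(1)\big).\tag{9}$$
Hence $x(H)=D^{-1}Y$ is continuous in $H$ and tends to $x^\circ$ uniformly.

Consider the linear map $\mathcal A_x(H)=(H_1x_1,\dots,H_nx_n,\bar H)$, from symmetric families to $(\mathbb R^N)^n\times\{\text{symmetric matrices}\}$. We claim that it is onto at $x=x^\circ$. If $(\zeta_1,\dots,\zeta_n,\Gamma)$ is orthogonal to its range, then testing with a single block $H_j=\xi\xi^T$ gives
$$\xi^T\Gamma\xi=-n(\zeta_j^T\xi)(x_j^{\circ T}\xi)\qquad\text{for all }\xi\text{ and }j.$$
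The vectors $x_j^\circ$ span a space of dimension $K\ge3$, and a non-zero quadratic form cannot have three independent linear factors. So $\Gamma=0$, and then every $\zeta_j=0$. This proves the claim.

The pseudo-inverse $\mathcal A_x^\dagger$ is thus a continuous right inverse for $x$ near $x^\circ$. Define
$$\mathcal T(H)=H^\circ+\mathcal A_{x(H)}^\dagger\big((\eta,I)-\mathcal A_{x(H)}(H^\circ)\big).$$
This map is continuous, and $\mathcal T(H)=H^\circ+o(1)$ uniformly on $\mathcal K$. Its values have average $I$, so it maps $\mathcal K$ into itself for large $\ell$. Brouwer's theorem gives a fixed point $H=H^\circ+o(1)$. With $x=x(H)$, it satisfies $H_jx_j=\eta_j$ and $\bar H=I$. By (5), $\mu$ is an eigenvalue of $D^{-1}PH$.

*4) Positivity.* By (9), the last coordinate of $x_j$ is $\varepsilon(\chi(j)+o(1))$. Then (4) and (8) give
$$x_j^T\eta_j=\varepsilon^2(\tau\sigma T+o(1)),\qquad\|\eta_j\|^2\le\varepsilon^2(n\tau^2+o(1)).$$
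For large $\ell$, the quadratic form of $H_j$ is at least $\delta I$ on $x_j^\perp$. For $\xi=sx_j+\xi'$ with $\xi'\perp x_j$, we therefore have
$$\begin{aligned}\xi^TH_j\xi&\ge s^2x_j^T\eta_j+2s\,\eta_j^T\xi'+\delta\|\xi'\|^2\\&\ge s^2\Big(x_j^T\eta_j-\frac2\delta\|\eta_j\|^2\Big)+\frac\delta2\|\xi'\|^2\\&\ge s^2\varepsilon^2\Big(\frac{\tau\sigma T}2+o(1)\Big)+\frac\delta2\|\xi'\|^2 .\end{aligned}$$
So $H_j\succ0$, and the index is $O(\varepsilon^{-2})$.

*5) Divergence.* Equation (7) holds with $\mu'=\mu$. For a linear problem, $M$ fixes every stacked vector whose blocks are equal. The left eigenvector $\zeta$ is therefore orthogonal to every common initializer, and divergence occurs whenever $\zeta^T\theta\ne0$. ∎

## Appendix E: Proof of Theorem 4

At a given iterate, choose coordinates in which $\bar H=I$. Since $\lambda_+=0$, Lemma 2 holds with $E''=0$. From $h=P^{-1}Dd$ we get
$$h^Td=(P^{-1/2}d)^T\big(P^{-1/2}DP^{1/2}\big)(P^{-1/2}d)\ge\tfrac45\,d^TP^{-1}d .$$
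In the original coordinates this reads
$$h^Td\ge\tfrac45\,d^T(P^{-1}\otimes\bar H)d.\tag{10}$$

For the first part, (10), $P^{-1}\succeq I$ and the Lipschitz condition give
$$\mathrm{Val}_{k+1}\le\mathrm{Val}_k-\alpha\Big(\frac45m-\frac{\alpha L_f}2\Big)\|d^k\|^2\le\mathrm{Val}_k-\frac{3\alpha m}{10}\|d^k\|^2 .$$
As $\mathrm{Val}_k\ge0$, we have $d^k\to0$. Since $D$ is bounded, $h=P^{-1}Dd\to0$.

For the second part, take $\bar H=I$ throughout. Then
$$\|P^{1/2}HP^{1/2}\|=\|H^{1/2}PH^{1/2}\|\le1+n\lambda_2^\ell\le1.1,$$
so $d^THd\le1.1\,d^TP^{-1}d$. The exact quadratic expansion and (10) yield
$$\mathrm{Val}_{k+1}\le\mathrm{Val}_k-\tfrac\alpha4\|d^k\|^2 .$$
The costs are convex quadratics that attain their minima. Hence
$$\mathrm{Val}_k-\sum_i\min f_i\le C\|h(x^k)\|^2\le C'\|d^k\|^2$$
for constants depending on the problem and on $\ell$. The left side therefore decays geometrically. So does $d^k$, and $x^k$ converges geometrically to a point with $h=0$. ∎

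## Appendix F: Proof of Corollary 2

*Parts 1 and 2.* A triad with $a=1$ has gain below one, and any other has gain at most $\lambda_2^3/\lambda_n$. On a complete graph $\lambda_n=\lambda_2$. Under the hypotheses of part 2, $(2,n,2)$ is a triad with gain $\lambda_2^3/\lambda_n>1$.

*Part 3.* On the hypercube of dimension $\Delta$, take as eigenvectors the characters $u_A$, $A\subset\{1,\dots,\Delta\}$. They satisfy $\lambda_A=1-2\beta|A|/\Delta$ and $u_Au_C=u_{A\triangle C}$. Let $C\ne\emptyset$. If $C\subset A$, the gain is at most $\lambda_C^2<1$.

Otherwise put $x=2\beta|A|/\Delta$ and $y=2\beta|C\setminus A|/\Delta>0$, so that $x+y\le1/2$. The gain is at most $(1-x)(1-y)^2/(1-x-y)$. This is below one, because
$$1-x-y-(1-x)(1-y)^2=y(1-2x-y+xy)>0 .$$

*Part 4.* Let $\nu_m$ be the Laplacian eigenvalue of $u_m$. A triad with $a\ge2$ and
$$\nu_b\ge\nu_a+2\nu_c\tag{11}$$
has gain greater than one, since $(1-w\nu_a)(1-w\nu_c)^2>1-w(\nu_a+2\nu_c)$.

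On a ring, put $\vartheta_j=2\pi j/n$ and take $u_a,u_c,u_b$ proportional to $\cos\vartheta$, $\sin\vartheta$ and $\sin2\vartheta$. They form a triad with $\lambda_a=\lambda_c=\lambda_2$. The ratio $\nu_b/\nu_c=4\cos^2(\pi/n)$ is at least three for $n\ge6$.

On a path, put $\vartheta_j=\pi(j-\frac12)/n$. The eigenvectors are $\cos m\vartheta$ for $0\le m<n$, with Laplacian eigenvalues $4\sin^2(m\pi/2n)$. Take $u_a=u_c\propto\cos\vartheta$ and $u_b\propto\cos2\vartheta$. They form a triad with $\nu_b/\nu_c=4\cos^2(\pi/2n)\ge3$ for $n\ge3$.

On a grid or torus, use the same functions of the longest coordinate, which carries the smallest non-zero Laplacian eigenvalue.

*Part 5.* On a ring, the triad above has $a\ne c$, and $V=\mathrm{span}\{\mathbf 1,\cos\vartheta,\sin\vartheta\}$.

On a path with $n\ge5$, take $u_c,u_a,u_b$ proportional to $\cos\vartheta$, $\cos2\vartheta$ and $\cos3\vartheta$. They form a triad, and $V$ consists of the polynomials of degree at most two in $\cos\vartheta$. With $s=\pi/2n\le\pi/10$, condition (11) follows from
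$$\sin^23s-\sin^22s=\sin5s\,\sin s\ge2\sin^2s .$$

In both cases $\dim V=3$, and a non-constant member of $V$ takes each value at most twice. Since $n\ge5$, it cannot be two-valued, so $V$ is indecomposable. ∎
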